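\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsthm, amsmath, natbib, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\oo}{\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PHI}{\varphi}
\newcommand{\Dgm}{\mathrm{Dgm}}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\supp}{supp}
\begin{document}

\title{Linear Separation of Persistence Diagrams in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel method does not need its feature map to preserve distances. It needs the map to make classes linearly separable. We determine the cost of this for the most basic classes of persistence diagrams, namely bottleneck balls. Suppose that a feature map on diagrams with at most $n$ points allows every unit ball to be separated by a hyperplane from the diagrams at distance at least $K$ from its center. We show that the least possible dimension and the least possible inverse margin are both $\exp(n^{\Theta(1/K)})$, for $K$ from a large constant up to order $\log n/\log\log n$. The lower bounds assume neither stability nor continuity, and the margin bound extends to every Banach space of nontrivial type. The upper bounds come from explicit polynomial feature maps. As a corollary, every bounded kernel assigns exponentially close mean embeddings to some tight cluster of diagrams and some population lying entirely far from it.
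\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The usual way to learn from persistence diagrams is to send them to a Hilbert space by a feature map and to fit a linear model there. Persistence landscapes \citep{bubenik}, persistence images \citep{adams} and the sliced Wasserstein kernel \citep{cco} are all used in this way. \citet{bw} proved that every feature map distorts the bottleneck distance beyond any uniform control. This does not yet tell us whether learning suffers. The Gaussian kernel on $\R^d$ has a bounded feature map, so it is not a coarse embedding either, and it is nevertheless very useful. Moreover, there are kernels on compact sets of diagrams whose linear models approximate every continuous function \citep{kwitt}. What matters to a linear classifier is how many features it needs and how large a margin it can achieve.

We study these two quantities for the simplest task that the metric defines. There is an unknown reference diagram $E$. We must tell the diagrams within bottleneck distance $1$ of $E$ from those at distance at least $K$. By stability, the first class contains the diagrams of all small perturbations of the filtration that produced $E$, while the second consists of clear outliers. For $K>3$ the task is trivial if the metric may be used: take one example from the first class and accept everything within distance $2$ of it. Now suppose that a feature map on diagrams with at most $n$ points is fixed in advance, and that for each $E$ the two classes must be separated by a hyperplane. Let $\dim(n,K)$ be the least number of features for which this is possible. Let $\mar(n,K)$ be the best margin attainable in the unit ball of a Hilbert space.

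Our main result (Corollary~\ref{cor:main}) is that there are absolute constants $c,C>0$ such that
\[
\exp(n^{c/K})\le \dim(n,K)\le \exp(n^{C/K})
\qquad\text{and}\qquad
\exp(n^{c/K})\le \frac{1}{\mar(n,K)}\le \exp(n^{C/K})
\]
whenever $n\ge C$ and $C\le K\le c\log n/\log\log n$. So however large a fixed gap we allow, every vectorization and every kernel pays a price exponential in a power of $n$. The lower bound (Theorem~\ref{thm:lower}) applies to arbitrary maps, and its statement about margins holds in every Banach space of nontrivial type. It produces two populations of diagrams with distant supports whose mean feature vectors are exponentially close (Corollary~\ref{cor:means}). On these populations, no predictor of moderate norm has appreciably smaller hinge or logistic loss than the zero predictor (Corollary~\ref{cor:loss}). The upper bound on the inverse margin is attained by a polynomial kernel in local point counts (Theorem~\ref{thm:upper}).

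A coarse embedding would give a margin independent of $n$, so the theorem of Bubenik and Wagner follows from ours. Their proof rests on the resemblance between the bottleneck distance and the $\ell^\oo$ norm. That resemblance cannot explain our bound, because $\ell^\oo_n$ admits margin $1/(4n)$ (Remark~\ref{rem:linfty}). The exponential loss comes from the choice of a matching. To exploit this choice, we show that the congestion metric of any planar network, rounded up to an integer, is realized isometrically by diagrams with polynomially many points (Theorem~\ref{thm:network}). Our results concern the bottleneck distance, and we leave the corresponding problem for the $p$-Wasserstein distances with $p<\oo$ open.

\subsection{Related work}
\label{subsec:related}

Earlier impossibility results for persistence diagrams concern distortion. \citet{cb} bounded the bi-Lipschitz distortion from below, and \citet{wagner} extended the theorem of \citet{bw} to the $p$-Wasserstein distances with $p>2$. Diagrams with at most $n$ points do embed into a Hilbert space, coarsely \citep{mv} and even bi-Lipschitzly \citep{bg}. \citet{place} give classification guarantees for a landmark embedding under separation hypotheses on the classes. As \citet{complex} point out, lower bounds on pairwise distances do not bound the margin, which is governed by convex hulls. We know of no earlier superpolynomial lower bound for linear classification of diagrams that applies to all feature maps.

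Limits on dimension and margin for abstract concept classes go back to \citet{bes} and \citet{forster}, and \citet{ls} related margin to discrepancy. We borrow several ideas from this literature. The use of Markov's inequality in Lemma~\ref{lem:rows} follows \citet{ns}. Amplifying hardness by a majority with a gap is due to \citet{bouland}. The use of Forster's theorem through comparison with the uniform measure follows \citet{rs}, although we make the comparison by analytic continuation, in the spirit of \citet{bek}. These methods do not by themselves produce a large gap in a metric space. Indeed, the triangle inequality prevents a general sign matrix from being encoded by distances at most $1$ and at least $K$ once $K>3$. Lemma~\ref{lem:recursive} overcomes this difficulty.

Placing strings of points along the edges of a graph is an idea that \citet{ann} used for Wasserstein spaces over $\R^3$. Our upper bound approximates congestion by a family of linear tests, as \citet{racke} did with a logarithmic loss for general graphs. It then replaces a maximum by a sum of even powers, as in \citet{barvinok}.

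\section{Background}
\label{sec:background}

\subsection{The space of persistence diagrams}
\label{subsec:diagrams}

Distances in the plane are measured in the $\ell^\oo$ norm unless we say otherwise. The distance from a point $(x,y)$ with $x<y$ to the diagonal is then $(y-x)/2$.

\begin{definition}
A \emph{persistence diagram} is a finite multiset in $\{(x,y)\in\R^2\mid x<y\}$. The \emph{cost} of a partial matching between two diagrams is the largest of the distances between matched points and the distances from unmatched points to the diagonal. The \emph{bottleneck distance} $w_\oo$ is the least cost of a partial matching. We write $\Dgm^n$ for the set of diagrams with at most $n$ points, counted with multiplicity.
\end{definition}

We regard a diagram $D$ as a counting measure. Thus $D(S)$ is its number of points in a set $S$, and $D(f)$ is the sum of a function $f$ over its points.

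\begin{lemma}
\label{lem:hall}
Suppose $w_\oo(D,E)>s$. Then the support of one of the two diagrams contains a set $S$, all of whose points are farther than $s$ from the diagonal, such that this diagram has more points in $S$ than the other has within distance $s$ of $S$.
\end{lemma}

\begin{proof}
Join a point of $D$ to a point of $E$ if their distance is at most $s$. Call a point essential if it is farther than $s$ from the diagonal. If there is no such $S$, then Hall's theorem gives a matching that covers the essential points of $D$ and another that covers those of $E$. By the theorem of \citet{md}, a single matching covers both sets. Its cost is at most $s$.
\end{proof}

\subsection{Separation and discrepancy}
\label{subsec:separation}

Given $K>1$, we say that $D$ is \emph{near} $E$ if $w_\oo(D,E)\le1$ and \emph{far} from $E$ if $w_\oo(D,E)\ge K$. Dilating the plane shows that the choice of the radius $1$ is only a normalization.

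\begin{definition}
Let $\F$ be a set of diagrams and $X$ a real Banach space. A map $\PHI:\F\to X$ is \emph{$K$-separating} if for every $E\in\F$ there are $\psi\in X^*$ with $\|\psi\|\le1$ and $b\in\R$ such that $\psi(\PHI(D))-b$ is positive for all $D\in\F$ near $E$ and negative for all $D\in\F$ far from $E$. It has \emph{margin} $\gamma\in(0,1]$ if, in addition, it takes values in the unit ball and these numbers can all be made at least $\gamma$ in absolute value.

We let $\dim(n,K)$ be the least $k$ for which there is a $K$-separating map $\Dgm^n\to\R^k$. We let $\mar(n,K)$ be the supremum of the margins of $K$-separating maps from $\Dgm^n$ to Hilbert spaces.
\end{definition}

Maps into the unit ball of a Hilbert space are exactly the feature maps of positive definite kernels bounded by $1$. So $\mar(n,K)$ is the best margin over all such kernels.

\begin{definition}
Let $Z$ be a finite set and $\sigma$ a signed measure on $Z\times Z$. The \emph{discrepancy} $\disc_X(\sigma)$ is the supremum of $|\int\psi_x(\PHI_y)\,d\sigma(x,y)|$ over all families $(\psi_x)_{x\in Z}$ and $(\PHI_y)_{y\in Z}$ in the unit balls of $X^*$ and $X$.
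\end{definition}

If $\rho_0$ and $\rho_1$ are probability measures on $Z\times Z$, then their powers, viewed as measures on $Z^J\times Z^J$, satisfy
\begin{equation}
\label{eq:hybrid}
\disc_X(\rho_0^{\otimes J}-\rho_1^{\otimes J})\le J\disc_X(\rho_0-\rho_1).
\end{equation}
To see this, change one factor at a time and condition on the other factors. For bounds on dimension we use the following normalization.

\begin{theorem}[\citealt{forster}]
\label{thm:forster}
Let $(u_y)_{y\in Z}$ be a finite family of at least $k$ vectors in $\R^k$, any $k$ of which are linearly independent. Then there is an invertible matrix $A$ such that the vectors $u_y'=Au_y/\|Au_y\|_2$ satisfy $|Z|^{-1}\sum_y\langle v,u_y'\rangle^2=1/k$ for every Euclidean unit vector $v$.
\end{theorem}

\subsection{Flows and planar graphs}
\label{subsec:flows}

Let $G$ be a finite graph with a set $\mathcal E$ of oriented edges. For $z\in\R^{\mathcal E}$, the \emph{boundary} $\partial z$ assigns to each vertex its inflow minus its outflow. For a set $S$ of vertices, let $\partial z(S)=\sum_{v\in S}\partial z(v)$ and let $\delta S$ be the set of edges with exactly one endpoint in $S$. The \emph{congestion} of $z$ is
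\[
\|z\|_G=\min\{\|f\|_\oo\mid f\in\R^{\mathcal E},\ \partial f=\partial z\}.
\]
The max-flow min-cut theorem takes the following form.

\begin{theorem}[\citealt{gale}]
\label{thm:gale}
We have $\|z\|_G\le s$ if and only if $|\partial z(S)|\le s|\delta S|$ for every $S$. If this holds and $z$ and $s$ are integral, then there is an integral $f$ with $\partial f=\partial z$ and $\|f\|_\oo\le s$.
\end{theorem}

\begin{theorem}[\citealt{fpp}]
\label{thm:fpp}
A simple planar graph with $v$ vertices has a planar drawing with straight edges and with vertices in $\Z^2\cap[0,2v]^2$.
\end{theorem}

\subsection{Analytic continuation}
\label{subsec:analytic}

We use the following classical estimate twice.

\begin{lemma}
\label{lem:slit}
Let $0<\delta,\eta<1$. Suppose $F$ is holomorphic on the unit disk, $|F|\le1$ everywhere, and $|F|\le\eta$ on $[1-\delta,1)$. Then $|F(0)|\le\eta^{\delta/\pi}$.
\end{lemma}

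\begin{proof}
In the disk slit along $[1-\delta,1)$, the harmonic measure of the slit at $0$ is $\frac2\pi\arcsin\frac{\delta}{2-\delta}\ge\delta/\pi$. Now apply the two-constants theorem. See \citet[Chapter 3]{ahlfors} for both facts.
\end{proof}

A Banach space has \emph{nontrivial type} if and only if it does not contain the spaces $\ell^1_k$ with uniformly bounded distortion. Examples include $L^p$ for $1<p<\oo$ and all uniformly convex spaces. The next theorem is needed only for targets other than Hilbert spaces. We complexify $X$ when applying it.

\begin{theorem}[\citealt{pisier}]
\label{thm:pisier}
Let $X$ have nontrivial type and let $(\mu_\tau)_{\tau\ge0}$ be a continuous convolution semigroup of symmetric probability measures on a compact abelian group $\mathbb G$. Then convolution by $\mu_\tau$ on $L^2(\mathbb G;X)$ extends to a uniformly bounded holomorphic family of operators on some sector $|\arg\tau|<\theta$ with $0<\theta<\pi/2$.
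\end{theorem}

Given countably many such semigroups, we may apply the theorem to their product. Hence the same angle and the same bound work for all of them.

\section{Linear separability of diagrams with bottleneck distance}
\label{sec:lower}

In this section we prove the lower bounds. We first realize planar congestion by diagrams. We then build a network in which $h$ levels of a local property produce a gap proportional to $h$. Finally, we show that this property is nearly invisible to linear functionals of any feature map.

\subsection{Embedding planar networks}

\begin{theorem}
\label{thm:network}
Let $G$ be a simple planar graph with $N\ge1$ oriented edges and let $B\ge1$ be an integer. There is a map $\Phi:\{0,\dots,B\}^{\mathcal E}\to\Dgm^{100N^3B}$ such that
\[
w_\oo(\Phi(a),\Phi(b))=\lceil\|a-b\|_G\rceil\qquad\text{for all }a,b.
\]
\end{theorem}

\begin{proof}
Discard isolated vertices and use Theorem~\ref{thm:fpp} to draw $G$ with vertices in $\Z^2\cap[0,4N]^2$. Cut each edge at its midpoint into two closed half-edges. These have endpoints in $\frac12\Z^2$ and Euclidean length less than $3N$. Two half-edges that belong to different edges and contain different vertices are disjoint. Their Euclidean distance is attained at an endpoint of one of them. It is therefore either a distance between two points of $\frac12\Z^2$ or a nonzero determinant in $\frac14\Z$ divided by the length of a half-edge. In both cases it is at least $1/(12N)$.

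Dilate the drawing by $20NB$. Such half-edges are now at $\ell^\oo$ distance greater than $B$, and the $\ell^\oo$ length of each edge is an even integer between $20NB$ and $80N^2B$. Translate the drawing so that it lies above the diagonal at distance greater than $B$.

Parametrize an edge of length $\ell$ isometrically by $[0,\ell]$. The diagram $\Phi(a)$ has one point at each of the positions $1,\dots,\ell-1$ on each edge, and $2NB+\partial a(v)$ points at each vertex $v$. This multiplicity lies between $NB$ and $3NB$. In total there are at most $80N^3B+6N^2B$ points.

Let $s=\lceil\|a-b\|_G\rceil\le B$. By Theorem~\ref{thm:gale}, there is an integral $f$ with $\partial f=\partial(b-a)$ and $\|f\|_\oo\le s$. Consider an edge $e$, parametrized in the direction in which $f$ flows, and let $k=|f(e)|$. Take $k$ points from its initial vertex and label them $1-k,\dots,0$. Label the interior points by their positions. Move the point labeled $i$ to position $\min(i+k,\ell)$. Each point moves at most $k$, every interior position is again occupied once, and $k$ points arrive at the other vertex. Each vertex has enough points to do this on all its edges at once. The resulting diagram is $\Phi(b)$, so $w_\oo(\Phi(a),\Phi(b))\le s$.

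Suppose there were a partial matching of cost less than $s$. It must match every point. Given a set $S$ of vertices, let $U$ be the union of the half-edges that contain a vertex of $S$. The only points of $\Phi(b)$ outside $U$ at distance less than $s$ from $U$ are the first $s-1$ points beyond the midpoint of each edge in $\delta S$. Hence
\[
\partial(a-b)(S)=\Phi(a)(U)-\Phi(b)(U)\le(s-1)|\delta S|.
\]
Applying this also to the complement of $S$ gives $\|a-b\|_G\le s-1$, a contradiction.
\end{proof}

\subsection{A recursive network}

Fix integers $h,t,m\ge2$ and $L\ge1$, and put $M=hL$. Let $G_1$ consist of $t$ internally disjoint directed paths of $m$ edges from a source to a sink. Obtain $G_{\ell+1}$ from $G_1$ by replacing each edge with a copy of $G_\ell$. The graph $G=G_h$ is simple and planar and has $N=(tm)^h$ edges.

Let the letter $(i,j)$ denote the $j$th edge of the $i$th path of $G_1$. The edges of $G$ are then the words of length $h$ in these letters. For a word $u$ of length $|u|\le h$, let $1_u\in\R^{\mathcal E}$ be the indicator of the edges that begin with $u$. These edges form a copy of $G_{h-|u|}$, where $G_0$ is a single edge. The vector $1_u$ is a flow of value $t^{h-|u|}$ from the source of this copy to its sink.

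\begin{definition}
A vector in $[-M,M]^m$ is \emph{quiet} if all its entries lie in $[-L,L]$ and \emph{loud} if one of its entries equals $M$. Let $z$ assign a number in $[-M,M]$ to every nonempty word of length at most $h$. For $|u|<h$, the \emph{rows of $z$ at $u$} are the $t$ vectors $(z(u(i,j)))_{j=1}^m$ with $1\le i\le t$. We write $\omega_z=\sum_{1\le|u|\le h}z(u)1_u$.
\end{definition}

Rare large entries at different levels can be routed around one another. Large entries that meet most paths lie on a common cut, and their effects add up.

\begin{lemma}
\label{lem:recursive}
\begin{enumerate}
\item If at every $u$ all but at most $t/(2h)$ rows are quiet, then $\|\omega_z\|_G\le4M$.
\item If at every $u$ all but at most $t/(2h)$ rows are loud, then $\|\omega_z\|_G\ge hM/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $I_u$ index the quiet rows at $u$. The flows $1_u$ and $\frac{t}{|I_u|}\sum_{i\in I_u}\sum_j1_{u(i,j)}$ have the same source, sink and value, and hence the same boundary. Define $\lambda(\emptyset)=0$ and
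\[
\lambda(u(i,j))=
\begin{cases}
z(u(i,j))+t\lambda(u)/|I_u| & \text{if } i\in I_u,\\
z(u(i,j)) & \text{otherwise.}
\end{cases}
\]
By induction on $\ell$, the vector $\sum_{|u|=\ell}\lambda(u)1_u$ has the same boundary as $\sum_{1\le|u|\le\ell}z(u)1_u$. Put $\lambda_\ell=\max_{|u|=\ell}|\lambda(u)|$ and $\kappa=(1-\frac1{2h})^{-1}$. Then $\lambda_\ell\le\max(M,L+\kappa\lambda_{\ell-1})$, so $\lambda_\ell\le\kappa^\ell(M+\ell L)$. Since $\kappa^h\le2$, we obtain $\|\omega_z\|_G\le\lambda_h\le4M$.

(2) Select one largest entry in each row. At least three quarters of the rows at $u$ are loud, so the $t$ selected entries at $u$ have sum at least $tM/2$. Call a word selected if each of its nonempty prefixes indexes a selected entry. There are $t^\ell$ selected words of length $\ell$.

The selected words of length $h$ form a cut $\delta S$ with every edge directed out of $S$. Indeed, $S$ is obtained recursively by taking, on each path of $G_1$, all copies of $G_{h-1}$ before the selected one together with the source side of the cut in the selected one. The words of length $\ell$ contribute at least $t^{h-\ell}\cdot t^{\ell-1}\cdot tM/2$ to the sum of $\omega_z$ over this cut. Therefore $|\partial\omega_z(S)|\ge ht^hM/2=(hM/2)|\delta S|$, and Theorem~\ref{thm:gale} applies.
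\end{proof}

\subsection{Indistinguishable rows}

Let $\Omega=(\Z/2M\Z)^m$. For $\xi\in\Z/2M\Z$, let $|\xi|\in\{0,\dots,M\}$ be its distance to $0$ in the cycle. We call a pair $(x,y)\in\Omega\times\Omega$ quiet or loud if the vector $(|x_j|-|y_j|)_{j=1}^m$ is. Let $\upsilon$ be the uniform probability measure on $\Omega\times\Omega$.

\begin{lemma}
\label{lem:rows}
Let $X$ have nontrivial type. There is a constant $C=C(X)$ with the following property. Whenever $2\le h\le L$ and $L\ge C$, there are an integer $m$ with $L\le m\le L^C$ and probability measures $\rho_0,\rho_1$ on $\Omega\times\Omega$ with uniform marginals such that
\begin{enumerate}
\item each of $\rho_0(\text{not quiet})$, $\rho_1(\text{not loud})$ and $\upsilon(\text{not loud})$ is at most $1/(8h)$, and
\item $\disc_X(\rho_0-\rho_1)\le e^{-L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d\ge1$ be an integer to be chosen, and put
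\[
\delta=\frac1{16h},\qquad s_0=\frac{\delta}{2d^2},\qquad m=\Big\lceil\frac{4M^2}{s_0\delta}\Big\rceil.
\]
By Markov's inequality for derivatives, every real polynomial $p$ of degree at most $d$ satisfies $|p(0)-p(s_0)|\le2d^2s_0\max_{[0,1]}|p|=\delta\max_{[0,1]}|p|$. The Hahn--Banach and Riesz theorems give a signed measure $\sigma=\sigma^+-\sigma^-$ on $[0,1]$, of total variation at most $\delta$, with $p(0)-p(s_0)=\int p\,d\sigma$ for all such $p$. Taking $p=1$ shows that $\sigma^+$ and $\sigma^-$ have equal mass. Add a unit atom at $0$ to $\sigma^-$ and a unit atom at $s_0$ to $\sigma^+$, and normalize. We obtain probability measures $\alpha_0,\alpha_1$ that have the same moments up to order $d$ and satisfy $\alpha_0(\{0\})\ge1-\delta$ and $\alpha_1(\{s_0\})\ge1-\delta$.

We use two families of convolution operators on $\Omega$. Let $H_\tau$ be the Markov operator at time $\tau$ of the walk in which each coordinate independently takes steps $\pm1$, with equal probabilities, at total rate $1$. Let $P_r$ be the Markov operator that independently keeps each coordinate with probability $r$ and otherwise resamples it uniformly. Then $P_r=\sum_kr^kQ_k$, where $Q_k$ is the projection onto the span of the characters that are nontrivial in exactly $k$ coordinates. Define $\rho_i$ to be the law of $(x,y)$, where $x$ is uniform and $y$ is obtained from $x$ by the Markov operator $H_1\int P_{1-s}\,d\alpha_i(s)$. Both marginals are uniform.

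Since the moments agree,
\[
S:=\int P_{1-s}\,d(\alpha_0-\alpha_1)(s)=\sum_{k>d}c_kQ_k\qquad\text{with }|c_k|\le1.
\]
With operator norms taken on $L^2(\Omega;X)$, we have $\|S\|\le2$ and $\disc_X(\rho_0-\rho_1)\le\|H_1S\|$. The eigenvalues of $H_\tau$ in one coordinate are
\begin{equation}
\label{eq:eigen}
\exp\big(-\tau(1-\cos(\pi j/M))\big)\le\exp(-2\tau j^2/M^2),\qquad -M<j\le M.
\end{equation}
If $X$ is a Hilbert space, then Parseval's identity gives $\|H_1S\|\le\exp(-2d/M^2)$. So (2) holds with $d=LM^2$.

For general $X$, Theorem~\ref{thm:pisier} gives $A\ge1$ and $\theta$, independent of $M$ and $m$, such that $\|H_\tau\|\le A$ and $\|P_{e^{-\tau}}\|\le A$ for $|\arg\tau|<\theta$. This sector contains a vertical segment of length $2\pi$. Hence there is $r=r(\theta)\in(0,1)$ with $\|P_\zeta\|\le A$ on the circle $|\zeta|=r$. Cauchy's estimate gives $\|Q_k\|\le Ar^{-k}$, and so $\|P_{r/2}S\|\le A2^{-d}$.

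Choose $R=C'M^2$, where $C'\ge1$ satisfies $2\sum_{j\ge1}e^{-2C'j^2}\le r/2$. By \eqref{eq:eigen} and Fourier inversion, for $\tau\ge R$ all transition probabilities of $H_\tau$ in one coordinate are at least $(1-r/2)/(2M)$. Thus $H_\tau$ is the product of $P_{r/2}$ and convolution by a probability measure. It follows that $\|H_\tau S\|\le A2^{-d}$ for $\tau\ge R$, while $\|H_\tau S\|\le2A$ throughout the sector. With $\beta=\pi/(2\theta)$, the map $\tau\mapsto(\tau^\beta-1)/(\tau^\beta+1)$ takes the sector conformally onto the disk. It sends $1$ to $0$ and $[R,\oo)$ onto an interval containing $[1-R^{-\beta},1)$. Applying Lemma~\ref{lem:slit} to the matrix coefficients of $H_\tau S/(2A)$ gives
\[
\|H_1S\|\le2A\cdot2^{-d/(\pi R^\beta)}.
\]
Since $M\le L^2$, we obtain (2) with $d$, and hence $m$, bounded by a power of $L$ that depends only on $X$.

It remains to prove (1). By time $1$, a coordinate of the walk has made a Poisson number of steps with mean $1$. This number exceeds $L$ with probability at most $e2^{-L}$. So $\rho_0(\text{not quiet})\le\delta+me2^{-L}\le2\delta$ for large $L$. Given $s=s_0$, the pairs $(x_j,y_j)$ are independent, and each equals $(M,0)$ with probability at least $s_0/(4M^2)$. So $\rho_1(\text{not loud})\le\delta+e^{-1/\delta}\le2\delta$. The same computation applies to $\upsilon$.
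\end{proof}

\subsection{The lower bound and its consequences}

\begin{theorem}
\label{thm:lower}
Let $X$ be a Banach space of nontrivial type. There is $c=c(X)>0$ such that, for all sufficiently large $n$ and all $1<K\le c\log n/\log\log n$, some finite set $\F\subseteq\Dgm^n$ has the following properties.
\begin{enumerate}
\item No $K$-separating map $\F\to X$ has margin $\exp(-n^{c/K})$.
\item If $X=\ell^2$, then there is also no $K$-separating map $\F\to\R^k$ with $k\le\exp(n^{c/K})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=\lceil8K\rceil$ and let $L\ge h$ be a large integer. Take $m,\rho_0,\rho_1$ from Lemma~\ref{lem:rows}, put $t=8h^2L$, and form the network $G=G_h$. It has $N=(tm)^h$ edges and $J\le N$ rows in total. Let $Z=\Omega^J$. An element $x\in Z$ assigns a residue $x(u)\in\Z/2M\Z$ to each nonempty word of length at most $h$. Using Theorem~\ref{thm:network} with $B=hM$, let $D_x$ be the diagram
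\[
\Phi\Big(\sum_{1\le|u|\le h}|x(u)|\,1_u\Big)
\]
dilated by the factor $1/(4M)$. Let $\F=\{D_x\mid x\in Z\}$.

These diagrams have at most $100N^3hM\le L^{C_1K}$ points, where $C_1$ depends only on $X$. Take $L=\lfloor n^{1/(C_1K)}\rfloor$ and $c=1/(6C_1)$. Then $\F\subseteq\Dgm^n$. For large $n$ and $K$ in the stated range, we have $h\le\log n$ and $L\ge(\log n)^5$, so this choice of $L$ is admissible. Put $\eta=Ne^{-L}\le ne^{-L}$. For large $n$,
\begin{equation}
\label{eq:small}
4(2\eta)^{1/(26h)}<\exp(-\sqrt L)\le\exp(-n^{c/K}).
\end{equation}

For $i=0,1$, define measures $\mu_i^\zeta=(\zeta\rho_i+(1-\zeta)\upsilon)^{\otimes J}$ on $Z\times Z$. Suppose $1-\frac1{8h}\le\zeta\le1$. The rows of $z(u)=|x(u)|-|y(u)|$ are independent under these measures. Each fails to be quiet under $\mu_0^\zeta$, and fails to be loud under $\mu_1^\zeta$, with probability at most $1/(4h)$. By Hoeffding's inequality, more than $t/(2h)$ of the rows at a given word fail with probability at most $\exp(-t/(8h^2))=e^{-L}$. A union bound, Lemma~\ref{lem:recursive} and Theorem~\ref{thm:network} now give
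\begin{equation}
\label{eq:nearfar}
\mu_0^\zeta(D_y\text{ is near }D_x)\ge1-\eta,\qquad
\mu_1^\zeta(D_y\text{ is far from }D_x)\ge1-\eta.
\end{equation}
The second inequality also holds for the uniform measure $\mu_1^0=\upsilon^{\otimes J}$. By \eqref{eq:hybrid},
\begin{equation}
\label{eq:disc}
\disc_X(\mu_0^\zeta-\mu_1^\zeta)\le\eta.
\end{equation}

(1) Suppose $\PHI$ has margin $\gamma$, with functional $\psi_x$ and threshold $b_x$ for the center $D_x$. If some diagram in $\F$ is far from $D_x$, then $|b_x|\le1$. Otherwise we may take $\psi_x=0$ and $b_x=-1$. So $g(x,y)=\psi_x(\PHI(D_y))-b_x$ satisfies $|g|\le2$. By \eqref{eq:nearfar},
\[
\int g\,d\mu_0^1\ge\gamma-3\eta\qquad\text{and}\qquad\int g\,d\mu_1^1\le-\gamma+3\eta.
\]
The two measures have the same marginals, so the thresholds cancel when we subtract. By \eqref{eq:disc}, $2\gamma-6\eta\le\eta$. Hence $\gamma\le4\eta$, and \eqref{eq:small} finishes the proof of (1).

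(2) Suppose $\PHI:\F\to\R^k$ is $K$-separating and $k\le\exp(n^{c/K})$. Absorb the thresholds into an extra coordinate. We obtain nonzero vectors $v_x,u_y\in\R^{k+1}$ such that $g(x,y)=\langle v_x,u_y\rangle$ is positive on near pairs and negative on far pairs. These are finitely many strict inequalities, so we may perturb the $u_y$ into general position. Also $|Z|\ge2^L\ge k+1$. Apply the matrix of Theorem~\ref{thm:forster} to the $u_y$ and its inverse transpose to the $v_x$, and normalize. The signs are unchanged, all vectors are unit vectors, and
\[
\int|g|\,d\upsilon^{\otimes J}\ge\int g^2\,d\upsilon^{\otimes J}=\frac1{k+1}.
\]
Consider the polynomial $F(\zeta)=\int g\,d\mu_1^\zeta$. Since $g$ is negative outside a set of uniform measure at most $\eta$, we have $|F(0)|\ge\frac1{k+1}-2\eta$. For $1-\frac1{8h}\le\zeta\le1$, \eqref{eq:nearfar} and \eqref{eq:disc} give
\[
\eta\ge F(\zeta)\ge\int g\,d\mu_0^\zeta-\eta\ge-2\eta.
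\]

We claim that $|F(\zeta)|\le1$ for all complex $\zeta$ with $|\zeta|\le1$. Let $A_1$ be the Markov operator of $\rho_1$ and let $Q_0$ be the projection onto the constants. The operator $\zeta A_1+(1-\zeta)Q_0$ fixes the constants. It preserves their orthogonal complement, where it equals $\zeta A_1$. It is therefore a contraction on $L^2(\Omega)$, and its $J$th tensor power is a contraction on $L^2(Z;\mathbb C^{k+1})$. The number $F(\zeta)$ is the matrix coefficient of this power at the unit vectors $(u_y)_y$ and $(v_x)_x$. This proves the claim.

Lemma~\ref{lem:slit} now gives $|F(0)|\le(2\eta)^{1/(8\pi h)}$. Hence $\frac1{2k}\le\frac1{k+1}\le2(2\eta)^{1/(26h)}$, which contradicts \eqref{eq:small}.
\end{proof}

Since $\F$ is finite, the case $X=\ell^2$ covers all Hilbert spaces. Our first corollary concerns mean feature vectors, whose distance is the statistic used in kernel two-sample tests.

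\begin{corollary}
\label{cor:means}
In the setting of Theorem~\ref{thm:lower}, let $\PHI$ be any map from $\F$ to the unit ball of $X$. Then there are $E\in\F$ and probability measures $\mu$ and $\nu$, supported on the diagrams in $\F$ near $E$ and far from $E$ respectively, such that
\[
\Big\|\int\PHI\,d\mu-\int\PHI\,d\nu\Big\|\le2\exp(-n^{c/K}).
\]
For the set $\F$ associated with $\ell^2$ and any map $\PHI:\F\to\R^k$ with $k\le\exp(n^{c/K})$, there are such $E$, $\mu$ and $\nu$ for which the two means are equal.
\end{corollary}

\begin{proof}
A center with no far diagrams is separated by a constant function. For every other center, consider the convex hulls of the images of the near and the far diagrams. If they were always at distance greater than $2\exp(-n^{c/K})$, then the Hahn--Banach theorem would contradict Theorem~\ref{thm:lower}(1). If they were always disjoint in $\R^k$, then it would contradict Theorem~\ref{thm:lower}(2).
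\end{proof}

\begin{corollary}
\label{cor:loss}
Let $\PHI,\mu,\nu$ be as in the first part of Corollary~\ref{cor:means}. Choose a label $Y=\pm1$ uniformly, and draw $D$ from $\mu$ if $Y=1$ and from $\nu$ otherwise. Then for every convex $1$-Lipschitz loss $\mathcal L$, every $\psi\in X^*$ and every $b\in\R$,
\[
\mathbb E\,\mathcal L\big(Y(\psi(\PHI(D))-b)\big)\ge\mathcal L(0)-\|\psi\|\exp(-n^{c/K}).
\]
On the other hand, if $K>3$ and $D_0$ is any diagram in the support of $\mu$, then $Y=1$ if and only if $w_\oo(D,D_0)\le2$.
\end{corollary}

\begin{proof}
The expectation of $Y(\psi(\PHI(D))-b)$ is $\frac12\psi(\int\PHI\,d\mu-\int\PHI\,d\nu)$, so the first claim follows from Jensen's inequality. The second follows from the triangle inequality.
\end{proof}

The center $E$ depends on $\PHI$. Thus these results apply to feature maps chosen before the task, and the last statement shows that distances to the observed examples escape them. After a dilation, which changes only the radius of the balls, all diagrams in $\F$ lie in the unit square. Being finite, they arise from filtered finite simplicial complexes \citep{bw}.

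\begin{remark}
\label{rem:linfty}
Suppose $f$ were a coarse embedding of the finite diagrams into a Hilbert space. Choose $s$ so that $\|f(D)-f(E)\|\le s$ on near pairs, and then $K$ so that $\|f(D)-f(E)\|\ge2s$ on far pairs. The kernel $\exp(-\|f(D)-f(E)\|^2/s^2)$ would have margin $(e^{-1}-e^{-4})/2$ for every $n$. So Theorem~\ref{thm:lower} implies the main theorem of \citet{bw}.

Their embedding of an $n$-point metric space factors through $\ell^\oo_n$, where separation with $K=2$ is inexpensive. Let $e_{i,j}$ be orthonormal vectors. Send $x\in\ell^\oo_n$ to $n^{-1/2}\sum_ie_{i,\lfloor x_i\rfloor}$, and for the center $y$ use the unit vector $(3n)^{-1/2}\sum_i\sum_{|j-\lfloor y_i\rfloor|\le1}e_{i,j}$. The inner product equals $1/\sqrt3$ on near pairs and is at most $(1-1/n)/\sqrt3$ on far pairs. This gives margin $1/(4n)$.
\end{remark}

\begin{remark}
The assumption on $X$ in Theorem~\ref{thm:lower} is necessary. If $X$ contains the spaces $\ell^1_k$ uniformly, send the elements of a finite set $\F$ to distinct basis vectors in a copy of $\ell^1_{|\F|}$. By the Hahn--Banach theorem, every labeling of $\F$ is then realized with a margin that depends only on $X$.
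\end{remark}

\section{A kernel with nearly optimal margin}
\label{sec:upper}

We now show that the order $1/K$ of the exponent in Theorem~\ref{thm:lower} is correct.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that, for all integers $k\ge1$ and $n\ge4000k$ and all $K\ge4000k+4$, both $\dim(n,K)$ and $1/\mar(n,K)$ are at most $\exp(Cn^{4/k}\log^2n)$.
\end{theorem}

We first show that a far diagram either fails a local count or has the wrong number of points in some region. We then use planarity to reduce the regions to a small family of polygons.

Put $T=4000k$. Round both coordinates of every point down to an integer, and delete the points that land on the diagonal. This moves a diagram by at most $1$, so far pairs remain at distance greater than $T+1$. Near pairs remain near, because rounding down preserves the inequalities $|x-x'|\le1$ and $y-x\le2$, and the partner of a deleted point ends up within distance $1$ of the diagonal. It therefore suffices to consider diagrams $D,E\in\Dgm^n$ supported in $\Z^2$ and to separate the case $w_\oo(D,E)\le1$ from the case $w_\oo(D,E)>T+1$.

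For $S\subseteq\Z^2$, let $S^j$ be the set of lattice points within distance $j$ of $S$, and write $v^j$ for $\{v\}^j$. Let $V_j=\{(x,y)\in\Z^2\mid y-x>2j\}$. Fix the center $E$, with support $\Sigma$, and put
\[
W=\Sigma^{T+1}\cap V_1,\qquad\Lambda=36nT^2,\qquad\varepsilon=\frac1{\Lambda T}.
\]
Then $4|W|\le\Lambda\le n^4$. Give each edge $e=\{v,v'\}$ of the square lattice the weight $c(e)=E(v^1\cap(v')^1)+\varepsilon$. We say that $D$ \emph{passes the local counts} if all its points in $V_1$ lie in $\Sigma^3$ and $E(v^1)\le D(v^2)$ for every $v\in V_3$.

\begin{lemma}
\label{lem:cuts}
\begin{enumerate}
\item If $w_\oo(D,E)\le1$, then $D$ passes the local counts, and every finitely supported $f:\Z^2\to\R$ that vanishes outside $V_1$ satisfies
\[
|D(f)-E(f)|\le\sum_{e=\{v,v'\}}c(e)|f(v)-f(v')|.
\]
\item If $w_\oo(D,E)>T+1$ and $D$ passes the local counts, then there is a nonempty $U\subseteq W$ with $|D(U)-E(U)|\ge4k\,c(\delta U)$.
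\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a partial matching of cost at most $1$. It matches every point in $V_1$, which gives the local counts. The function $f$ vanishes at unmatched points. Join each matched point $p$ of $E$ to its partner by a shortest lattice path, which lies in $p^1$. An edge $\{v,v'\}$ is used by at most $E(v^1\cap(v')^1)$ of these paths. Summing the increments of $f$ along the paths gives the inequality.

(2) By Lemma~\ref{lem:hall}, we may name the two diagrams $A$ and $B$ so that $A(S)\ge B(S^T)+1$ for some $S\subseteq V_{T+1}\cap\supp A$. By the local counts, $S\subseteq\Sigma^3$. For $3\le j\le T-2$, we have $S^j\subseteq W\cap V_3$. Let $p_j=\sum_{e\in\delta S^j}(c(e)-\varepsilon)$. The inner endpoint of each edge in $\delta S^j$ lies in the layer $S^j\setminus S^{j-1}$. Using the local counts again,
\[
p_j\le4\sum_{v\in S^j\setminus S^{j-1}}E(v^1)\le4\sum_{v\in S^j\setminus S^{j-1}}\min\{A(v^2),B(v^2)\}.
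\]
The squares $v^2$ in this sum lie in $S^{j+2}\setminus S^{j-3}$ and cover each point at most $25$ times. Choose $j$ so that $p=p_j$ is minimal, and let $U=S^j$. Then any five consecutive layers among the layers $1,\dots,T$ contain at least $p/100$ points of each diagram. Since $\lfloor j/5\rfloor+\lfloor(T-j)/5\rfloor\ge T/10$,
\[
A(U)-B(U)=A(S)-B(S^T)+A(U\setminus S)+B(S^T\setminus U)\ge1+\frac{Tp}{1000}=1+4kp.
\]
Finally, $c(\delta U)\le p+\varepsilon\Lambda=p+1/T$, which proves the claim.
\end{proof}

Let $\Gamma$ be the plane graph formed by the boundaries of the unit squares centered at the points of $W$. It has at most $\Lambda$ vertices and at most $\Lambda$ edges. Each of its edges crosses one lattice edge $e$, and we give it length $c(e)$. Fix a shortest path between each pair of vertices in the same component. A \emph{side} is an edge or one of these paths, traversed in either direction. Trivial paths are allowed. Put $r=\lceil\Lambda^{1/k}\rceil\le2n^{4/k}$. A \emph{polygon} is a closed walk of positive length made of at most $r+1$ sides. There are at most $(2\Lambda^2)^{r+1}$ polygons.

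For a closed walk $P$ in $\Gamma$, let $f_P(v)$ be its winding number around $v\in\Z^2$. This function has finite support. It vanishes outside $V_1$, because the downward ray from a lattice point outside $V_1$ misses $\Gamma$. Its increment along a lattice edge is the signed number of times that $P$ crosses the edge. Therefore
\begin{equation}
\label{eq:winding}
\sum_{e=\{v,v'\}}c(e)|f_P(v)-f_P(v')|\le\len(P)\qquad\text{and}\qquad\|f_P\|_\oo\le\len(P)/\varepsilon.
\end{equation}

\begin{lemma}
\label{lem:polygons}
For every $U\subseteq W$ there are polygons $P_i$ with $\sum_if_{P_i}=1_U$ and $\sum_i\len(P_i)\le2k\,c(\delta U)$.
\end{lemma}

\begin{proof}
The oriented boundary of the union of the squares centered in $U$ splits into edge-disjoint closed walks. Their winding numbers sum to $1_U$ and their lengths sum to $c(\delta U)$. Each has at most $\Lambda\le r^k$ edges, so it suffices to decompose one such walk.

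Suppose a closed walk has at most $r^j$ sides. Group them into at most $r^{j-1}$ runs of at most $r$ consecutive sides, and replace each run by the fixed shortest path with the same endpoints. The new walk is no longer than the old one. Their winding numbers differ by those of the polygons formed by each run and the reverse of its replacement. These polygons have total length at most twice that of the old walk. After $k$ steps, what remains is a shortest path from a vertex to itself, which is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define a vector $u=u(D)$ of nonnegative integers, indexed by $I=V_1\sqcup(V_3\times\{1,\dots,n\})$, as follows. Let $u_v=D(\{v\})$. Let $u_{v,j}$ be $1$ if $D(v^2)\ge j$ and $0$ otherwise. This vector does not depend on $E$, and $\|u\|_1\le26n$. Let $I_E$ be the set of indices whose lattice point lies in $\Sigma^3$, so that $|I_E|\le100n^2$.

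We associate with $E$ a family $\mathcal T_E$ of affine functions of the coordinates in $I_E$. It contains $2(1-u_{v,j})$ for each $v\in V_3$ with $j=E(v^1)\ge1$. For each polygon $P$, it also contains
\[
\frac1{\len(P)}\Big(\sum_{v\in V_1\cap\Sigma^3}f_P(v)u_v-E(f_P)\Big).
\]
If $\supp u\subseteq I_E$, then this last expression equals $(D(f_P)-E(f_P))/\len(P)$. By \eqref{eq:winding}, all coefficients of these functions are bounded by $n/\varepsilon=n^{O(1)}$. Their number is at most $9n+(2\Lambda^2)^{r+1}\le4^q-2$, for an integer $q=O(n^{4/k}\log n)$ that does not depend on $E$. Define
\[
F_E(D)=\sum_{\ell\in\mathcal T_E}\ell(u)^{2q}+4^q\sum_{i\notin I_E}u_i.
\]

Suppose $w_\oo(D,E)\le1$. The points of $D$ in $V_1$ lie in $\Sigma^1$, so $\supp u\subseteq I_E$. By Lemma~\ref{lem:cuts}(1) and \eqref{eq:winding}, $|\ell(u)|\le1$ for every $\ell\in\mathcal T_E$. Hence $F_E(D)\le4^q-2$.

Suppose instead that $w_\oo(D,E)>T+1$. We claim that $F_E(D)\ge4^q$. This is clear if $\supp u\not\subseteq I_E$ or if $E(v^1)>D(v^2)$ for some $v\in V_3$. Otherwise $D$ passes the local counts. Lemmas~\ref{lem:cuts}(2) and~\ref{lem:polygons} then give a polygon $P$ with $|D(f_P)-E(f_P)|\ge2\len(P)$, which proves the claim. Thus the threshold $4^q-1$ separates the two cases, with a difference of at least $1$ on each side.

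For the margin, let $\bar u=(1,\|u\|_1,u)/(53n)$. This vector lies in the unit ball of $\R^2\oplus\ell^2(I)$. Set $\PHI(D)=\bar u^{\otimes2q}$, which is a feature map for the polynomial kernel
\[
(D,D')\mapsto\langle\bar u(D),\bar u(D')\rangle^{2q}.
\]
The constant $1$, the functions in $\mathcal T_E$ and the sum $\sum_{i\notin I_E}u_i=\|u\|_1-\sum_{i\in I_E}u_i$ are all linear functionals of $\bar u$ of norm $n^{O(1)}$. Hence $F_E$ is a linear functional of $\PHI(D)$ of norm $n^{O(q)}$. It follows that $1/\mar(n,K)\le n^{O(q)}$.

For the dimension, fix an injection $\iota:I\to\mathbb N$ and consider the moments $\sum_iu_i\iota(i)^j$ for $0\le j\le200n^2$. By Lagrange interpolation, for each $i\in I_E$ there is a linear function of these moments that equals $u_i$ whenever $\supp u\subseteq I_E$. The quantity
\[
\sum_{i\in I}u_i\prod_{i'\in I_E}(\iota(i)-\iota(i'))^2
\]
is also linear in the moments. It is $0$ if $\supp u\subseteq I_E$ and at least $1$ otherwise. In the definition of $F_E$, substitute these expressions for the coordinates in $I_E$ and for $\sum_{i\notin I_E}u_i$, respectively. The result is a polynomial of degree at most $2q$ in the moments, and it satisfies the same two inequalities. So the monomials of degree at most $2q$ in the moments form a $K$-separating map, and $\dim(n,K)\le(200n^2+2)^{2q}=n^{O(q)}$.
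\end{proof}

Taking $k$ of order $\log n$ shows that a logarithmic gap brings both costs down to $n^{O(\log n)}$. For smaller gaps, our two bounds agree up to the constant in the exponent.

\begin{corollary}
\label{cor:main}
There are absolute constants $c,C>0$ such that, for $n\ge C$ and $C\le K\le c\log n/\log\log n$, both $\dim(n,K)$ and $1/\mar(n,K)$ lie between $\exp(n^{c/K})$ and $\exp(n^{C/K})$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} with $X=\ell^2$. For the upper bounds, apply Theorem~\ref{thm:upper} with $k=\lfloor(K-4)/4000\rfloor$, and note that $\log n\le n^{c/K}$ in the stated range.
\end{proof}

\end{document}
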